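\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\aAT}{\alpha_{\rm AT}}

\title{Full replica symmetry breaking up to capacity\\ in the $u$-function binary perceptron with a large threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the $u$-function binary perceptron, in which a sign vector must have projection at least $K$ in absolute value on each of $\alpha N$ Gaussian patterns. Aubin, Perkins and Zdeborov\'a conjectured that for $K>K^*\simeq0.817$ its storage capacity requires full replica symmetry breaking. We prove this for all sufficiently large $K$. For such $K$ the entropy is annealed up to the de Almeida--Thouless density $\aAT\sim K^{-4}$. At every larger density, up to and including the capacity $\alpha_c\sim2/(\pi K^2)$, every minimizer of the Parisi functional has a positive continuous density near overlap zero. As a consequence, any finite number of steps of replica symmetry breaking strictly overestimates the capacity. The main step excludes a gap at overlap zero by means of two entropy inequalities on the real line. The threshold on $K$ is not computed, and we do not settle the conjecture below it.
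\end{abstract}

\section{Introduction}

We consider the storage of random patterns by a binary perceptron whose constraint excludes a symmetric interval. Let $\mathbf X$ be an $M\times N$ matrix of independent centered Gaussians of variance $1/N$, with $M=\lfloor\alpha N\rfloor$, and let $z_\ell(\mathbf w)=\sum_iX_{\ell i}w_i$. A vector $\mathbf w\in\{\pm1\}^N$ is a \emph{solution} of the $u$-function binary perceptron (UBP) with threshold $K>0$ if
\begin{equation}
|z_\ell(\mathbf w)|\ge K,\qquad \ell=1,\dots,M.
\end{equation}
We write $\cZ$ for the number of solutions. The \emph{storage capacity} $\alpha_c(K)$ is the infimum of the densities $\alpha$ at which $\cZ=0$ with high probability.

For the step constraint $z_\ell\ge0$ of Gardner and Derrida \cite{GD}, Krauth and M\'ezard \cite{KM} predicted that the capacity is the zero of the replica symmetric entropy. This was established in \cite{DS,Huang}, subject to numerical conditions addressed in \cite{Shmalo}. Aubin, Perkins and Zdeborov\'a \cite{APZ} introduced two symmetric variants. For the rectangle constraint $|z_\ell|\le K$ the capacity is given by the first moment \cite{APZ,PX,ALS}. Sharp threshold sequences \cite{NS} and the isolation of typical solutions \cite{GL} are now known for broad classes of constraints.

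The second variant, the UBP, behaves differently. Let $Z$ be a standard Gaussian and put
\begin{equation}\label{eq:AT}
p=\bbP[|Z|\ge K],\qquad v_0=\E\big[Z^2-1\,\big|\,|Z|\ge K\big]=\sqrt{\frac2\pi}\,\frac{Ke^{-K^2/2}}{p},\qquad \aAT=\frac1{v_0^2}.
\end{equation}
The annealed entropy $\log2+\alpha\log p$ loses stability at the de Almeida--Thouless density $\aAT$. For $K>K^*\simeq0.817$ this happens while it is still positive. In that range the authors of \cite{APZ} computed a one-step replica symmetry breaking (1RSB) solution, and rejected it because its smallest overlap is not zero. They conjectured that the capacity requires full replica symmetry breaking (full-RSB), and posed the proof of this as an open problem.

The conjecture has recently acquired a precise meaning, since the free energy of the Ising perceptron with a bounded potential is now known to be the infimum of a Parisi functional \cite{OAI}; see also \cite{CM}. Passing from that formula to hard constraints takes only a standard estimate (Theorem~\ref{thm:formula}). The formula does not say what its minimizers look like, and that is the subject of this paper.

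Our main result, Theorem~\ref{thm:main}, proves the conjecture for all $K\ge K_0$, where $K_0$ is an absolute constant. For these $K$:
\begin{itemize}
\item At every density $\aAT<\alpha\le\alpha_c$ the Parisi functional has a minimizer, and every minimizer has a positive continuous density on an interval $[0,\delta]$.
\item For every finite $k$, the $k$-RSB value of the capacity is strictly larger than $\alpha_c$.
\end{itemize}
Table~\ref{tab} shows the resulting phase diagram. The full-RSB phase covers all but a fraction $O(K^{-2})$ of the satisfiable range, so the result is not an expansion around the instability. It may be contrasted with random $k$-SAT for large $k$, where the 1RSB threshold is exact \cite{DSS}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c||c|c|}
\hline
Range of $\alpha$ & Minimizer & Entropy\\
\hline
$\alpha\le\aAT\sim K^{-4}$ & $\delta_0$ is a minimizer & Annealed\\
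\hline
$\aAT<\alpha<\alpha_c$ & Full-RSB & Positive, below every $k$-RSB value\\
\hline
$\alpha=\alpha_c\sim2/(\pi K^2)$ & Full-RSB & Parisi value $0$, every $k$-RSB value positive\\
\hline
\end{tabular}
\caption{The UBP for $K\ge K_0$. Above $\alpha_c$ there is no solution with high probability.}
\label{tab}
\end{table}

The closest earlier results concern the Sherrington--Kirkpatrick model. Auffinger and Chen \cite{AC} showed that zero lies in the support of its Parisi measure, and found the formula that the measure obeys on an interval of its support. Full-RSB was proved near the critical temperature by Zhou \cite{Zhou}, at all low temperatures by Lopatto \cite{Lop}, and at zero temperature by Chen \cite{Chen}. Pei \cite{Pei} gave a separate argument against a gap at the origin. Our local analysis in section~\ref{sec:local} adapts the ideas of \cite{AC,Zhou}.

The global step needs a different method. The perceptron has two coupled Parisi equations, one for the weights and one for the patterns, and the solution of the second is neither convex nor concave. We show that a gap at the origin produces two probability measures on the real line whose variances, entropies and Fisher informations satisfy three relations. In section~\ref{sec:entropy} we prove that these relations are incompatible whenever $\alpha$ is below an absolute constant. The threshold $K$ plays no role in that argument, which also applies to a class of smooth potentials at every temperature (Theorem~\ref{thm:general}).

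Three limitations should be stated. We do not compute $K_0$, and we do not prove the conjecture for $K^*<K<K_0$. We describe the minimizers near overlap zero only. Finally, as in \cite{Zhou,Lop}, full-RSB is a property of the minimizers of the exact variational formula; we do not prove convergence of the overlap of two random solutions.

\section{Variational formula for the storage capacity}

We begin with the definitions needed to state the results. Let $\cC$ be the class of smooth even functions $U(x)=F(x^2)$ such that
\[
F'\ge0,\qquad F''\le0,\qquad F'''\ge0\qquad\text{on }(0,\infty).
\]
A \emph{soft potential} is a nonzero compactly supported $f\in\cC$. The \emph{hard potential} is $f=\log\mathbf 1_{|z|\ge K}$. Both kinds are nonpositive. The hard potential is the decreasing limit, as $\beta\to\infty$, of the soft potentials $f_\beta(z)=-\beta\chi(K^2-z^2)$, where $\chi$ is smooth, vanishes on $(-\infty,0]$, and has $\chi'''>0$ on $(0,\infty)$. We write $\cZ_f=\sum_{\mathbf w}\exp\sum_\ell f(z_\ell(\mathbf w))$.

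The order parameter is a probability measure $\mu$ on $[0,1]$, with distribution function $\zeta(q)=\mu([0,q])$ and quantile function $q_\mu$. Let $\cM=\cM_\infty$ be the set of such measures with $\max\supp\mu<1$. Let $\cM_k\subset\cM$ consist of those supported on at most $k+1$ points. The pattern term is $V(\mu)=\Phi(0,0)$, where
\begin{equation}\label{eq:pde}
\partial_q\Phi+\tfrac12\big(\partial_x^2\Phi+\zeta(q)(\partial_x\Phi)^2\big)=0,\qquad\Phi(1,\cdot)=f .
\end{equation}
If $\mu\in\cM$ and $\max\supp\mu\le q<1$, then $\Phi(q,x)=\log\E e^{f(x+\sqrt{1-q}Z)}$. For the hard potential we take this as the terminal condition.

For a compactly supported probability measure $\nu$ on $[0,\infty)$, with quantile function $h_\nu$, let $\Psi(h,x)$ solve the same equation with coefficient $\nu([0,h])$, and with $\Psi(h,x)=\log(2\cosh x)-h/2$ for $h\ge\max\supp\nu$. Put $L(\nu)=\Psi(0,0)$ and
\begin{equation}
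S(\mu)=\sup_\nu\Big\{L(\nu)+\frac12\int_0^1h_\nu(u)q_\mu(u)\,du\Big\},\qquad \cP_\alpha(\mu)=S(\mu)+\alpha V(\mu).
\end{equation}
The function $S$ is at least $\log 2$, and it is convex and lower semicontinuous in $q_\mu$. We use two known results.
\begin{itemize}
\item[(F1)] \cite[main theorem]{OAI} For a soft potential $f$, $N^{-1}\log\cZ_f$ converges, in probability and in expectation, to the infimum of $\cP_\alpha$ over all probability measures on $[0,1]$.
\item[(F2)] \cite[Proposition 2.2]{CIM}, \cite[Theorem 1.8]{Ho} $L(\nu)$ is a concave function of $h_\nu$.
\end{itemize}

\begin{definition}
For the hard potential and $k\in\{0,1,\dots,\infty\}$, the $k$-RSB entropy and the $k$-RSB capacity are
\[
\phi_k(\alpha)=\inf_{\mu\in\cM_k}\cP_\alpha(\mu),\qquad \alpha_k^{\rm RSB}=\inf_{\mu\in\cM_k}\frac{S(\mu)}{|V(\mu)|}.
\]
A measure $\mu$ is \emph{full-RSB} if, for some $\delta>0$, its restriction to $[0,\delta]$ has a continuous and strictly positive density.
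\end{definition}

\begin{theorem}\label{thm:formula}
For every $K>0$ we have $\alpha_c=\alpha^{\rm RSB}_\infty$. For $\alpha<\alpha_c$, $N^{-1}\log\cZ\to\phi_\infty(\alpha)>0$ in probability. Moreover
\begin{equation}\label{eq:bounds}
\frac1{\pi|\log p|}\le\alpha_c\le\frac{2}{\pi\,\E(K-|Z|)_+^2},
\end{equation}
so that $\alpha_c\sim2/(\pi K^2)$ as $K\to\infty$.
\end{theorem}

\begin{theorem}\label{thm:main}
There is $K_0$ such that for every $K\ge K_0$ we have $\aAT<\alpha_c$ and the following hold.
\begin{enumerate}
\item For $\alpha\le\aAT$, $\phi_\infty(\alpha)=\cP_\alpha(\delta_0)=\log2+\alpha\log p$.
\item For $\aAT<\alpha\le\alpha_c$, $\cP_\alpha$ attains its minimum over $\cM$, and every minimizer is full-RSB.
\item For every finite $k$, $\phi_k>\phi_\infty$ on $(\aAT,\alpha_c]$ and $\alpha^{\rm RSB}_k>\alpha_c$.
\end{enumerate}
\end{theorem}

The core of Theorem~\ref{thm:main} is a statement that is uniform in the potential. Extend \eqref{eq:AT} by setting $\aAT(f)=\big(\E e^{f(Z)}/\E[(Z^2-1)e^{f(Z)}]\big)^2$.

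\begin{theorem}\label{thm:general}
There is an absolute constant $\alpha_0>0$ with the following property. Let $f$ be a soft or hard potential, let $0<\alpha\le\alpha_0$, and let $\mu$ minimize $\cP_\alpha$ over $\cM$. Then either $\mu$ is full-RSB, or $\mu=\delta_0$ and $\alpha\le\aAT(f)$.
\end{theorem}

\subsection{The two Parisi equations}

Write $\Phi_j=\partial_x^j\Phi$ and $\Psi_j=\partial_x^j\Psi$. Let $dY=\zeta\Phi_1(q,Y)\,dq+dW$ with $Y_0=0$, where $W$ is a Brownian motion, and let $\hat Y$ be the corresponding diffusion for $\Psi$. Inside expectations, $\Phi_j$ is evaluated at $(q,Y_q)$ and $\Psi_j$ at $(h,\hat Y_h)$. Put
\[
a(q)=\E\Phi_1^2,\qquad A(q)=\alpha a(q),\qquad B(h)=B_\nu(h)=\E\Psi_1^2,\qquad \Delta(q)=\int_q^1\zeta .
\]

The following facts are standard \cite{AC,JT}; Appendix~\ref{app:pde} recalls why they hold. For the hard potential they are used on an interval $[0,T]$ with $T<1$. The functions $\Phi_j$, $j\ge1$, are bounded and continuous. They and $a$ are Lipschitz functions of $\zeta\in L^1$, in the supremum norm. For two measures $\mu,\tilde\mu$,
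\begin{equation}\label{eq:var}
V(\tilde\mu)-V(\mu)=-\frac12\int\Big(\int_0^qa\Big)(\tilde\mu-\mu)(dq)+O\big(\|\tilde\zeta-\zeta\|_1^2\big).
\end{equation}
In particular the derivative of $V$ in a direction $\dot q$ of quantile functions is $-\frac12\int_0^1a(q_\mu)\dot q$. It\^o's formula gives, for almost every $q$,
\begin{equation}\label{eq:ito}
\begin{gathered}
(\E\Phi)'=\tfrac12\zeta a,\qquad a'=\E\Phi_2^2,\qquad(\E\Phi_2)'=-\zeta a',\qquad a''=\E\Phi_3^2-2\zeta\,\E\Phi_2^3,\\
(\E\Phi_3^2)'=\E[\Phi_4^2-6\zeta\Phi_2\Phi_3^2],\qquad(\E\Phi_2^3)'=3\,\E[\Phi_2\Phi_3^2-\zeta\Phi_2^4].
\end{gathered}
\end{equation}
The same statements hold for $\Psi,B,L$ in place of $\Phi,a,V$. The next lemma, also proved in Appendix~\ref{app:pde}, is the reason for introducing $\cC$.

\begin{lemma}\label{lem:shape}
For $q<1$ we have $\Phi(q,\cdot)\in\cC$ and $\Phi_2(q,0)>0>\Phi_4(q,0)$. The same holds for $\Psi(h,\cdot)$ for all $h$. Moreover $\Psi_2>0$, and $\Phi_2(q,\cdot)\ge-1/\Delta(q)$ when $\mu\in\cM$.
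\end{lemma}

Thus $A$ and $B$ vanish at $0$ and have positive derivatives. For large $h$ we have $B'\ge(\E\Psi_2)^2=(1-B)^2$, so $B$ maps $[0,\infty)$ onto $[0,1)$. Let $\mu_\nu\in\cM$ be the image of $\nu$ under $B_\nu$. By (F2) and \eqref{eq:var}, $\nu$ attains the supremum that defines $S(\mu_\nu)$:
\begin{equation}\label{eq:dual}
S(\mu_\nu)=L(\nu)+\frac12\int hB_\nu(h)\,\nu(dh).
\end{equation}

\subsection{Saddle point equations}

The next lemma is the perceptron version of the optimality conditions in \cite{AC,JT2}. Let $\overline{\cM}_k$ be the weak closure of $\cM_k$, in which the support may reach $1$.

\begin{lemma}\label{lem:saddle}
Let $\mu$ minimize $\cP_\alpha$ over $\cM_k$ or, if $f$ is soft, over $\overline{\cM}_k$. Let $\nu$ be the image of $\mu$ under $A$, let $B=B_\nu$, and put
\[
G(q)=\int_0^q\big(B^{-1}-A\big),\qquad 0\le q<1 .
\]
Then $B(A(q))=q$ on $\supp\mu$, so that $\mu=\mu_\nu\in\cM_k$. The function $G$ is constant on $\supp\mu$, and if $k=\infty$ this constant is its minimum. Finally, $\E\Psi_2=\Delta(B(h))$ for all $h$.
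\end{lemma}

\begin{proof}
Write $q=q_\mu$, $h=A(q)$ and $\tilde q=B(h)$. The quantile functions $(1-t)q+t\tilde q$ are admissible. Minimality, convexity of $S$ and \eqref{eq:var} give $S(\mu_\nu)-S(\mu)\ge\frac12\int h(\tilde q-q)$. By \eqref{eq:dual} this says that $\nu$ attains the supremum defining $S(\mu)$. Replace $h$ by $h+\epsilon\theta(h)$, with $\theta\in C_c^\infty(0,\infty)$, and differentiate at $\epsilon=0$. We get $\int\theta(h)(A^{-1}(h)-B(h))\,d\nu=0$. Since $A(0)=B(0)=0$, the first claim follows.

Now let $\nu_\epsilon=(1-\epsilon)\nu+\epsilon\delta_{h_0}$, so that $B_\epsilon:=B_{\nu_\epsilon}=B+O(\epsilon)$. Put $\Gamma(h,b)=hb-\int_0^bA-\int_0^hB$. By \eqref{eq:var} and \eqref{eq:dual},
\[
2\cP_\alpha(\mu_{\nu_\epsilon})-2\cP_\alpha(\mu)=\int\Gamma(h,B_\epsilon(h))\,d\nu_\epsilon-\int\Gamma(h,B(h))\,d\nu+O(\epsilon^2).
\]
We have $\Gamma(h,B(h))=G(B(h))$, and $\partial_b\Gamma(h,B(h))=0$ on $\supp\nu$. So the right side is $\epsilon\big[G(B(h_0))-\int G\,d\mu\big]+O(\epsilon^2)$. This variation is admissible for $h_0\in\supp\nu$, and for all $h_0\ge0$ if $k=\infty$. The claims about $G$ follow.

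Since $\nu([0,h])=\zeta(B(h))$, \eqref{eq:ito} shows that $\E\Psi_2$ and $\Delta\circ B$ have the same derivative. Both equal $1-B$ for large $h$.
\end{proof}

\subsection{Existence of minimizers}

We must keep the overlaps away from $1$, also at capacity.

\begin{lemma}\label{lem:top}
In Lemma~\ref{lem:saddle} let $\bar q=\max\supp\mu$ and $\tau=1-\bar q$. Then $\cP_\alpha(\mu)\le C\tau^{3/4}$ with $C$ absolute. For the hard potential there is $c_K>0$ such that $\cP_\alpha(\mu)\le C\tau^{3/4}-c_K\alpha\sqrt\tau$ whenever $\tau\le c_K$.
\end{lemma}

\begin{proof}
Let $\bar h=A(\bar q)$ and $H(x)=\log(2\cosh x)-x\tanh x$. Put $P_1=\int_0^{\bar h}\zeta(B)B\,dh$ and $P_2=\int_0^{\bar q}\zeta B^{-1}dq$. It\^o's formula and integration by parts give
\begin{gather*}
L(\nu)=\E\log(2\cosh\hat Y_{\bar h})-\tfrac12\bar h-\tfrac12P_1,\qquad \int hB\,d\nu=\bar h\bar q-P_1-P_2,\\
\E[\hat Y_{\bar h}\tanh\hat Y_{\bar h}]=P_1+\int_0^{\bar h}\Delta(B)\,dh=P_1+\bar h\tau+P_2 .
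\end{gather*}
Hence $S(\mu)=\E H(\hat Y_{\bar h})+\frac12\bar h\tau+\frac12P_2$. Also $\alpha V(\mu)=\alpha\E\Phi(\bar q,Y_{\bar q})-\frac12\int_0^{\bar q}\zeta A$. Since $\int_0^{\bar q}\zeta G'=G(\bar q)-\int G\,d\mu=0$, we obtain
\[
\cP_\alpha(\mu)=\E H(\hat Y_{\bar h})-\alpha\,\E R(Y_{\bar q}),\qquad R=-\Phi(\bar q,\cdot)-\tfrac12\tau\Phi_1(\bar q,\cdot)^2 .
\]
We have $H\le C(1-\tanh^2)^{3/4}$, so the first term is at most $C\tau^{3/4}$ by Jensen's inequality. The law of $Z$ tilted by $e^{f(x+\sqrt\tau Z)}$ has mean $\sqrt\tau\Phi_1$ and relative density at most $e^{-\Phi}$. Its relative entropy therefore lies between $\frac12\tau\Phi_1^2$ and $-\Phi$, and $R\ge0$.

For the hard potential take $x=K+t\sqrt\tau$ with $|t|\le1$. As $\tau\to0$, the functions $e^{\Phi(\bar q,x)}$ and $R(x)$ converge uniformly to continuous functions of $t$. Both limits are positive, the second because a Gaussian conditioned on a half-line is not a shifted Gaussian. By Girsanov's theorem, the law of $Y$ on $[0,\bar q]$ has density
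\[
\exp\Big(\Phi(\bar q,W_{\bar q})-\int\Phi(q,W_q)\,\mu(dq)\Big)\ge e^{\Phi(\bar q,W_{\bar q})}
\]
with respect to Wiener measure. So $\E R(Y_{\bar q})\ge c_K\sqrt\tau$ for small $\tau$.
\end{proof}

\begin{lemma}\label{lem:bounds}
The number $\alpha^{\rm RSB}_\infty$ satisfies the bounds \eqref{eq:bounds}.
\end{lemma}

\begin{proof}
Let $\mu\in\cM$ and $\Delta=\Delta(0)=1-\int q\,d\mu$. Taking $\nu=\delta_h$ gives
\[
S(\mu)\ge\sup_h\big\{\sqrt{2h/\pi}-h\Delta/2\big\}=\frac1{\pi\Delta}.
\]
The function $\mathbf 1_{u>\Delta}-q_\mu(u)$ has mean zero and changes sign once, from negative to positive. Since $a$ is increasing, the pattern term of $f_\beta$ does not increase along the segment from $q_\mu$ to $\mathbf 1_{u>\Delta}$. Its final value is $\Delta^{-1}\log\E e^{\Delta f_\beta(Z)}\ge\Delta^{-1}\log p$. Letting $\beta\to\infty$ gives $|V(\mu)|\le|\log p|/\Delta$ and the lower bound.

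For the upper bound take $\mu=\delta_{1-\tau}$, which equals $\mu_\nu$ for some $\nu=\delta_h$. By \eqref{eq:dual}, $S(\mu)\le\log2+1/(\pi\tau)$. The Gaussian tail bound gives $|V(\mu)|\ge\E(K-|Z|)_+^2/(2\tau)-\log2$. Let $\tau\to0$.
\end{proof}

\begin{prop}\label{prop:exist}
For the hard potential, every $k\le\infty$ and $0<\alpha\le\alpha_k^{\rm RSB}$, the infimum $\phi_k(\alpha)$ is attained. Moreover $\phi_k(\alpha_k^{\rm RSB})=0$.
\end{prop}

\begin{proof}
Write $\bar\alpha=\alpha_k^{\rm RSB}$. Let $\phi_{k,\beta}$ be the minimum, for the potential $f_\beta$, over the compact set $\overline{\cM}_k$. By Lemma~\ref{lem:saddle} it is attained in $\cM_k$. The pattern terms $V_\beta$ decrease to $V$, uniformly over measures supported in any fixed $[0,T]$ with $T<1$. Hence
\begin{equation}\label{eq:soft}
\phi_{k,\beta}(\alpha)\downarrow\phi_k(\alpha)\qquad\text{for every }\alpha>0.
\end{equation}
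If $\alpha<\bar\alpha$, then $\phi_k(\alpha)\ge(1-\alpha/\bar\alpha)\log2>0$. By Lemma~\ref{lem:top} the soft minimizers are supported in a common $[0,T]$, and any limit point of them attains $\phi_k(\alpha)$. By the second part of Lemma~\ref{lem:top}, these hard minimizers are supported in a common $[0,T]$ as $\alpha\uparrow\bar\alpha$. A limit point attains $\phi_k(\bar\alpha)$, because $S$ is lower and $\phi_k$ is upper semicontinuous.

Clearly $\phi_k(\bar\alpha)\ge0$. Suppose it equals $2\eta>0$, and let $\alpha>\bar\alpha$. For large $\beta$ we have $\phi_{k,\beta}(\alpha)<0$, so by continuity $\phi_{k,\beta}(\alpha')=\eta$ for some $\alpha'\in(\bar\alpha,\alpha)$. By Lemma~\ref{lem:top}, the corresponding minimizer has $|V_\beta|\le|V|\le C_{\eta,K}$. Evaluating it at $\bar\alpha$ gives $2\eta\le\eta+C_{\eta,K}(\alpha-\bar\alpha)$, which is false for $\alpha$ close to $\bar\alpha$.
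\end{proof}

By \eqref{eq:soft}, allowing a frozen atom at $q=1$, as in \cite{KM,APZ}, would not change $\phi_k$.

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
If $\alpha>\alpha_\infty^{\rm RSB}$, then $\phi_{\infty,\beta}(\alpha)<0$ for large $\beta$, and (F1) gives $\cZ\le\cZ_{f_\beta}<1$ with high probability. If $\alpha<\alpha_\infty^{\rm RSB}$, fix $0<\delta<\phi_\infty(\alpha)$ and write $\log_\delta x=\max(\log x,\delta N)$. Appendix~\ref{app:hard} shows that
\begin{equation}\label{eq:hard}
\lim_{\beta\to\infty}\limsup_{N\to\infty}\frac1N\,\E\big[\log_\delta\cZ_{f_\beta}-\log_\delta\cZ\big]=0 .
\end{equation}
The difference inside the expectation is nonnegative. So Markov's inequality, (F1) and \eqref{eq:soft} give $N^{-1}\log\cZ\to\phi_\infty(\alpha)$ in probability. Lemma~\ref{lem:bounds} completes the proof.
\end{proof}

\section{Structure of the minimizers near overlap zero}

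In this section $f$ is soft or hard, $\alpha>0$ is arbitrary, and $\mu$ minimizes $\cP_\alpha$ over $\cM$. We keep the notation of Lemma~\ref{lem:saddle}.

\subsection{Three alternatives}\label{sec:local}

We say that $\mu$ has a \emph{gap at the origin} if $\mu(\{0\})>0$ and there is a point $q_1>0$ of $\supp\mu$ with $\mu((0,q_1))=0$. The first assertion below confirms, for every $K$, the argument of \cite{APZ} that the smallest overlap must vanish.

\begin{prop}\label{prop:local}
We have $0\in\supp\mu$. Moreover, either $\mu=\delta_0$ and $\alpha\le\aAT(f)$, or $\mu$ has a gap at the origin, or $\mu$ is full-RSB.
\end{prop}

\begin{proof}
Evaluate $B'$ and the moments of $\Psi_j$ at $h=B^{-1}(q)$. Then $G''=1/B'-A'$ is locally Lipschitz, and by \eqref{eq:ito}, almost everywhere,
\[
G'''=\zeta d-n,\qquad n=\alpha\E\Phi_3^2+\frac{\E\Psi_3^2}{B'^3},\qquad d=2\alpha\E\Phi_2^3+\frac{2\,\E\Psi_2^3}{B'^3}.
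\]
The functions $n$ and $d$ are locally Lipschitz, and $C^1$ on any interval where $\zeta$ is continuous. By symmetry, Lemma~\ref{lem:shape} and \eqref{eq:ito}, we have $n(0)=0$, $d(0)>0$, $n(q)>0$ for $q>0$, and
\begin{equation}\label{eq:nprime}
\lim_{q\downarrow0}n'(q)=\alpha\Phi_4(0,0)^2+\frac{\Psi_4(0,0)^2}{B'(0)^4}>0 .
\end{equation}

Suppose $q_0=\min\supp\mu>0$. On $[0,q_0]$ the function $G'$ is strictly concave and vanishes at both ends. So $G(0)<G(q_0)$, contrary to Lemma~\ref{lem:saddle}. Hence $0\in\supp\mu$. It follows that $G\ge0$, that $G=G'=0$ on $\supp\mu$, and that $G''(0)\ge0$. The last inequality reads
\begin{equation}\label{eq:stab}
\alpha\,\Phi_2(0,0)^2\,\Psi_2(0,0)^2\le1 .
\end{equation}
For $\mu=\delta_0$ this is $\alpha\le\aAT(f)$.

It remains to treat the case where $0$ is an accumulation point of $\supp\mu$. By Rolle's theorem the zeros of $G''$ then accumulate at $0$. This forces $\zeta(0)=0$, since otherwise $G'''>0$ near $0$. Let $(q',q'')$ be a gap of the support, with endpoints in the support. If $q''$ is small enough, then $G''''=\zeta d'-n'<0$ on the gap, by \eqref{eq:nprime}. The remainder formula for Hermite interpolation gives, for $q$ in the gap and some $\theta$ in the gap,
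\[
G(q)=\tfrac1{24}G''''(\theta)(q-q')^2(q-q'')^2<0,
\]
which is impossible. So the support contains an interval $[0,\delta]$, on which $G=0$. After reducing $\delta$, we have $\zeta=n/d$ on that interval. Thus $\zeta$ is continuous there, hence $C^1$, and $\zeta'(0)=n'(0)/d(0)>0$.
\end{proof}

\subsection{From a gap to a pair of profiles}

Let $\gamma$ be the standard Gaussian measure. A \emph{profile} is a nonconstant $U\in\cC$, with bounded derivatives of all positive orders, such that $\varrho=e^U\gamma$ is a probability measure. We attach to it
\[
v=\E_\varrho x^2-1=\E_\varrho[xU']>0,\qquad I=\E_\varrho U'^2,\qquad D=2\,\E_\varrho U=2\,\KL(\varrho\,|\,\gamma).
\]
Integration by parts gives $\E_\varrho U''=v-I$.

\begin{lemma}\label{lem:easy}
Every profile satisfies $D\le2v$. If $g$ is odd and nondecreasing, and $g(x)/x$ is nonincreasing on $(0,\infty)$, then $\E_\varrho g^2\le\frac\pi2(\E_\varrho[xg])^2$. In particular $I\le\frac\pi2v^2$ for a convex profile.
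\end{lemma}

\begin{proof}
Since $e^U$ is nondecreasing in $|x|$, $\varrho$ is a mixture of the measures $\gamma(\,\cdot\mid|x|\ge t)$, $t\ge0$. Let $\eta$ be the Gaussian hazard rate, which is increasing. The measure with parameter $t$ has relative entropy $\int_0^t\eta\le t\eta(t)$ and variance $1+t\eta(t)$. Convexity of relative entropy gives $D\le2v$.

Let $c=\E_\varrho[xg]/\E_\varrho|x|$. As a function of $|x|$, the quantity $|x|(|g|-c)$ has mean zero and changes sign once, from negative to positive. The function $(|g|+c)/|x|$ is nonincreasing. So their product $g^2-c^2$ has nonpositive mean. Finally $\E_\varrho|x|\ge\sqrt{2/\pi}$.
\end{proof}

\begin{prop}\label{prop:pair}
If $\mu$ has a gap at the origin, there are profiles $U$ and $\hat U$, with parameters $(v,I,D)$ and $(\hat v,\hat I,\hat D)$, such that $r:=\hat I/\hat v<1$ and
\begin{gather}
\alpha I=\hat I,\qquad \alpha D+\hat D=\hat I,\qquad \alpha v^2\le r^2,\label{eq:three}\\
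\hat U''\ge0,\qquad U''\ge-\frac r{1-r},\qquad \hat I-\hat D\ge\frac{r^2}\pi .\label{eq:side}
\end{gather}
\end{prop}

\begin{proof}
Let $m=\mu(\{0\})$ and $h_1=A(q_1)$, and define
\[
U(x)=m\big[\Phi(q_1,\sqrt{q_1}x)-\Phi(0,0)\big],\qquad \hat U(x)=m\big[\Psi(h_1,\sqrt{h_1}x)-\Psi(0,0)\big].
\]
On $[0,q_1]$ the function $e^{m\Phi}$ solves the backward heat equation, and $Y$ is the associated Doob transform of Brownian motion (the F\"ollmer process, see \cite{Lehec}). So $Y_{q_1}/\sqrt{q_1}$ has law $e^U\gamma$, and likewise $\hat Y_{h_1}/\sqrt{h_1}$ has law $e^{\hat U}\gamma$. Both functions are profiles by Lemma~\ref{lem:shape}. Differentiating the heat kernel twice, and using \eqref{eq:ito}, we find
\begin{align*}
v&=mq_1\Phi_2(0,0),& \alpha I&=m^2q_1h_1,& \alpha D&=m^2\textstyle\int_0^{q_1}A,\\
\hat v&=mh_1\Psi_2(0,0),&\hat I&=m^2q_1h_1,&\hat D&=m^2\textstyle\int_0^{h_1}B=\hat I-m^2\int_0^{q_1}B^{-1}.
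\end{align*}
Now \eqref{eq:three} follows from $G(q_1)=0$ and \eqref{eq:stab}.

By Lemma~\ref{lem:saddle}, $\hat v-\hat I=mh_1\Delta(q_1)>0$. Hence $r<1$ and $r/(1-r)=mq_1/\Delta(q_1)$. Lemma~\ref{lem:shape} then gives the first two parts of \eqref{eq:side}. For the third, apply Lemma~\ref{lem:easy} to the convex profile obtained by replacing $h_1$ with any $h\le h_1$. This gives $B(h)\le\frac\pi2\Psi_2(0,0)^2h$. Therefore $m^2\int_0^{q_1}B^{-1}\ge m^2q_1^2/(\pi\Psi_2(0,0)^2)=r^2/\pi$.
\end{proof}

\section{Proof of full replica symmetry breaking}\label{sec:entropy}

It remains to prove the following statement about measures on the line.

\begin{prop}\label{prop:key}
There is $\alpha_0>0$ such that, for $0<\alpha\le\alpha_0$, no pair of profiles with $r<1$ satisfies \eqref{eq:three} and \eqref{eq:side}.
\end{prop}

The first two relations in \eqref{eq:three} give $D/I+\hat D/\hat I=1$. The logarithmic Sobolev inequality bounds each of these ratios by $1$, and we have to gain a factor of about two. For small $\alpha$ the measure $e^{\hat U}\gamma$ turns out to be close to $\gamma$. The measure $e^U\gamma$ need not be, so we require inequalities with explicit constants.

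\subsection{Two entropy inequalities}

Let $\gamma_\sigma$ be the centered Gaussian measure with the same variance $\sigma^2$ as $\varrho$. Let $\mathcal F=\E_\varrho(x-U')^2$ be the Fisher information of $\varrho$. The quantities
\[
D^\circ=2\,\KL(\varrho\,|\,\gamma_\sigma)=D-v+\log(1+v),\qquad J=\sigma^2\mathcal F-1=(1+v)I-v^2
\]
are nonnegative and invariant under rescaling of $x$. We write $e_j$ for the orthonormal Hermite polynomials.

We use the cut criterion of Karlin and Novikoff \cite{KN}. Suppose two probability densities $p_1,p_2$ on $(0,\infty)$ have the same mean, and $\{p_1>p_2\}$ is an interval. Then $p_1\le p_2$ near $0$, and $\int\theta p_1\le\int\theta p_2$ for every convex $\theta$. Indeed, equality of the means excludes a single crossing, and one subtracts from $\theta$ its chord over the interval. We always apply this to laws of $s=x^2$.

\begin{lemma}\label{lem:fisher}
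If a profile has $J\le0.3$, then $D^\circ\le\frac14J\big(1+\frac12\sqrt J\big)$.
\end{lemma}

\begin{proof}
The affinity $\int\sqrt{d\varrho\,d\gamma_t}$ with the Gaussian of variance $t^2$ tends to $0$ as $t\to0$ or $\infty$. Rescale $x$ so that its maximum is attained at $t=1$. From now on $\sigma^2$ and $\mathcal F$ refer to the rescaled measure. Expand
\[
\psi=\sqrt{d\varrho/d\gamma}=\sum_{j\text{ even}}\psi_je_j .
\]
The maximal affinity is $\psi_0$, and stationarity in $t$ gives $\psi_2=0$. Equivalently, $\E_\gamma[x^2\psi]=\psi_0$ and $\E_\gamma[x\psi']=0$. Put
\[
J'=4\,\E_\gamma\psi'^2=4\sum_jj\psi_j^2=\mathcal F+\sigma^2-2,\qquad\text{so that}\quad J'\ge16(1-\psi_0^2).
\]

We first compare $J'$ with $J$. The same expansion in the scale where $\sigma=1$, together with maximality of $\psi_0$, gives $\psi_0^2\ge1-J/8$. Applying the Cauchy--Schwarz inequality against $x$ gives
\[
\sigma^2=\E_\gamma(x\psi)^2\ge\psi_0^2,\qquad\mathcal F=\E_\gamma(x\psi-2\psi')^2\ge\psi_0^2 .
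\]
Since $\sigma^2\mathcal F=1+J$, both factors lie between $1-J/8$ and $(1+J)/(1-J/8)$. Hence
\[
J'=J-(\mathcal F-1)(\sigma^2-1)\le J+\frac{9J^2}{64(1-J/8)}\le J(1+0.15J).
\]

Next we bound $\psi$. Because $U\in\cC$, the function $\theta=\partial_s\log\psi$ is nonincreasing and convex in $s=x^2$. The cut criterion, applied to $\psi\gamma/\psi_0$ and $\gamma$, gives $\psi(0)\le\psi_0\le1$ and $\E_\gamma[x^4\psi]\le3\psi_0$. Under the probability measure $x^2\psi\gamma/\psi_0$, the variable $s$ thus has mean at most $3$. Under the same measure $\theta$ has mean $\E_\gamma[x\psi']/(2\psi_0)=0$. Jensen's inequality gives $\theta\le0$ for $s\ge3$. Therefore
\[
\sup\psi-1\le\int_0^{\sqrt3}|\psi'|\le\Big(\frac{J'}4\cdot\sqrt{\frac\pi2}\int_0^{\sqrt3}e^{x^2/2}dx\Big)^{1/2}\le\sqrt{J'},
\]
since the last integral is less than $3.19$.

For $t\ge0$ we have $t^2\log t^2-t^2+1\le2(t-1)^2+\frac23(t-1)^3$, because the left side has a negative fourth derivative. Also $\E_\gamma(\psi-1)^2=2(1-\psi_0^2)/(1+\psi_0)$. Matching the variance minimizes relative entropy among centered Gaussians, so
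\[
D^\circ\le2\,\KL(\varrho\,|\,\gamma)\le4\Big(1+\frac{\sqrt{J'}}3\Big)\E_\gamma(\psi-1)^2\le\frac{J'}4\cdot\frac2{1+\psi_0}\Big(1+\frac{\sqrt{J'}}3\Big).
\]
For $J\le0.3$ the right side is at most $\frac J4(1+0.15J)(1+0.04J)(1+0.341\sqrt J)\le\frac J4(1+\frac12\sqrt J)$.
\end{proof}

The second inequality does not involve the Fisher information. Its proof identifies $e^{b|x|}\gamma$ as the extremal measure.

\begin{lemma}\label{lem:kink}
If a profile satisfies $U''\ge-\lambda$ with $\lambda\ge0$, then
\[
D^\circ\le\frac{\pi-3}2\,\big(v+\lambda(1+v)\big)^2 .
\]
\end{lemma}

\begin{proof}
Multiply $x$ by $\sqrt{1+\lambda}$. The rescaled measure $\varrho=e^{-Q}dx$ has variance $(1+v)(1+\lambda)$. Its log-density relative to $\gamma$ is convex in $x$, and $Q$ is convex in $s=x^2$. Choose $b\ge0$ so that $\varrho_b\propto e^{b|x|}\gamma$ has the same variance. Then $\log(d\varrho_b/d\varrho)$ is concave in $|x|$, so the cut criterion gives $\E_{\varrho_b}Q\le\E_\varrho Q$. The right side is the differential entropy of $\varrho$. By Gibbs' inequality, the left side is at least the differential entropy of $\varrho_b$. The variances are equal, so $D^\circ(\varrho)\le D^\circ(\varrho_b)$.

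It remains to show that $D^\circ(\varrho_b)\le\frac{\pi-3}2t^2$, where $1+t$ is the variance of $\varrho_b$. Let $n$ and $n^2w$ be the mean and the variance of $|x|$ under $\varrho_b$. Then
\[
t=bn,\qquad1+t=n^2(1+w),\qquad\frac{dn}{db}=n^2w,\qquad\frac d{db}\KL(\varrho_b\,|\,\gamma)=bn^2w .
\]
Take $t$ as the variable, and put $c=1/(1+t)$ and $y=2w/(1+tw)-c$. These relations give
\[
\frac{dD^\circ}{dt}=ty,\qquad\frac{dw}{dt}=-(1+w)y,\qquad w(0)=\frac\pi2-1,\qquad y(0)=\pi-3 .
\]
At $w=1$ we would have $y>0$, so $w$ stays below $1$ and $1/(1+tw)\ge c$. Wherever $y>0$, it follows that
\[
\frac{dy}{dt}=c^2-\frac{(y+c)^2}2-\frac{2y(1+w)}{(1+tw)^2}\le c^2-\frac{(y+c)^2}2-yc(3c+y)\le c^2\Big(\frac12-3y\Big)-cy .
\]
At $y=\pi-3$ the last expression is negative, because $c\le1$ and $\pi-3>\frac18$. So $y\le\pi-3$ for all $t$, and we integrate.
\end{proof}

\subsection{Exclusion of the gap}

We now prove Proposition~\ref{prop:key}. Suppose that \eqref{eq:three} and \eqref{eq:side} hold, and put $\lambda=r/(1-r)$. All constants below are absolute, and $\alpha$ is small.

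\subsubsection{A priori bounds}

By \eqref{eq:side}, \eqref{eq:three} and Lemma~\ref{lem:easy},
\[
r^2/\pi\le\alpha D\le2\alpha v\le2\sqrt\alpha\,r .
\]
Hence $r\le2\pi\sqrt\alpha$, $v\le r/\sqrt\alpha\le2\pi$ and $\lambda\le2r$. The profile $\hat U$ is convex, so $r^2=\hat I^2/\hat v^2\le\frac\pi2\hat I=\frac\pi2\alpha I$. Thus $\lambda\le\sqrt{2\pi\alpha I}$. Lemma~\ref{lem:easy} also applies to $g=U'+\lambda x$, and gives
\[
\sqrt I\le\sqrt{\pi/2}\,\big(v+\lambda(1+v)\big).
\]
For small $\alpha$ the last two bounds imply $\sqrt I\le2v$. Finally, $(1+\hat v)\hat I\ge\hat v^2$ is equivalent to $\hat v\le\lambda$. We conclude that
\begin{equation}\label{eq:small}
\hat v\le\lambda\le6\sqrt\alpha\,v,\qquad v\le2\pi .
\end{equation}

\subsubsection{The weight profile}

Let $g=\hat U'=\sum_{j\text{ odd}}g_je_j$. On $(0,\infty)$, $g$ is nondecreasing and $g/x$ is nonincreasing. Also $\hat v\ge g(1)\gamma(|x|\ge1)$. Hence $|g|\le C\hat v(1+|x|)$, and by normalization $|\hat U|\le C\hat v(1+x^2)$. Since $\hat v$ is small, we may expand $e^{\hat U}$ and obtain
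\[
\hat v=g_1+O(\hat v^2),\qquad\hat I=\sum_jg_j^2+O(\hat v^3),\qquad\hat D=\operatorname{Var}_\gamma\hat U+O(\hat v^3)=\sum_j\frac{g_j^2}{j+1}+O(\hat v^3).
\]
We have $\sqrt6\,g_3=\E_\gamma[g'(x^2-1)]\ge-g_1$, because $g'\ge0$. We also have $\sqrt6\,g_3=\E_\gamma[(g/x)\,x^2(x^2-3)]\le0$, because $g/x$ is nonincreasing. So $g_3^2\le g_1^2/6$.

Put $\kappa=\max(1,\hat I/\hat v^2)$. Then $1\le\kappa\le\pi/2$ by Lemma~\ref{lem:easy}. Since $\hat I/\hat v^2\ge1/(1+\hat v)$, we have $\hat I/\hat v^2=\kappa+O(\hat v)$. It follows that
\[
\frac{\hat D}{\hat v^2}\le\frac12+\min\Big\{\frac{\kappa-1}4,\ \frac{\kappa-1}6+\frac1{72},\ 0.071\Big\}+O(\hat v).
\]
The first two bounds come from the expansion, and the third is Lemma~\ref{lem:kink} with $\lambda=0$. Since $D/I=1-\hat D/\hat I$, \eqref{eq:small} gives
\begin{equation}\label{eq:lower}
\Theta(\kappa)-\frac DI\le C\sqrt\alpha\,v,\qquad
\Theta(\kappa)=\max\Big\{\frac34-\frac1{4\kappa},\ \frac56-\frac{25}{72\kappa},\ 1-\frac{0.571}\kappa\Big\}.
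\end{equation}
The three branches of $\Theta$ are active in this order. They meet at $\kappa=7/6$ and at $\kappa_*=1+6(0.071-\frac1{72})\simeq1.34267$.

\subsubsection{The pattern profile}

Put $t=J/v^2\ge0$ and $\varsigma=\kappa(1+t)$. Then $I=v^2(1+t)/(1+v)$. By \eqref{eq:three}, $v^2/I\le\hat I/\hat v^2\le\kappa$, that is,
\[
1+v\le\varsigma .
\]
With $w=\log(1+v)$, comparison of power series gives
\[
\frac{(1+v)(v-\log(1+v))}{v^2}=\frac12+\frac{\sinh w-w}{2(\cosh w-1)}\le\frac12+\frac w6 .
\]
Therefore
\begin{equation}\label{eq:upper}
(1+t)\frac DI\le\frac12+\frac{\log\varsigma}6+\varsigma\,\frac{D^\circ}{v^2}.
\end{equation}
To compare this with \eqref{eq:lower}, define, for $0\le t\le0.27$ and $1\le\kappa\le\pi/2$,
\[
\Omega(t,\kappa)=(1+t)\Theta(\kappa)-\frac12-\frac{\log\varsigma}6-\frac t4\,\varsigma\,(0.74+0.26\,\varsigma).
\]
This function is concave in $t$, since $\partial_t^2\Omega\le\frac16-\frac12$. On each branch of $\Theta$ it is concave in $\log\kappa$, being an affine function of $\log\kappa$ minus a nonnegative combination of $\kappa^{-1}$, $\kappa$ and $\kappa^2$. Its values at the corners, rounded down, are as follows; the zero is exact.
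\begin{center}
\begin{tabular}{|c||c|c|c|c|}
\hline
 & $\kappa=1$ & $\kappa=7/6$ & $\kappa=\kappa_*$ & $\kappa=\pi/2$\\
\hline
$t=0$ & $0$ & $0.0100$ & $0.0256$ & $0.0612$\\
\hline
$t=0.27$ & $0.0034$ & $0.0022$ & $0.0047$ & $0.0237$\\
\hline
\end{tabular}
\end{center}
By concavity, $\Omega(0.27,\kappa)\ge0.002$ and $\Omega(0,\kappa)\ge c\log\kappa$ for some $c>0$. After reducing $c$,
\begin{equation}\label{eq:omega}
\Omega(t,\kappa)\ge c\,(t+\log\kappa)\ge c\log\varsigma .
\end{equation}

\emph{Case $t\le0.27$.} Here $v\le1.27\pi/2-1<1$, so $J\le0.27$ and $\frac12\sqrt J\le0.26v$. Lemma~\ref{lem:fisher} gives $D^\circ/v^2\le\frac t4(0.74+0.26\varsigma)$. By \eqref{eq:upper} and \eqref{eq:omega},
\[
(1+t)\Big(\Theta(\kappa)-\frac DI\Big)\ge\Omega(t,\kappa)\ge c\log(1+v)\ge\frac{cv}2 .
\]
This contradicts \eqref{eq:lower} for small $\alpha$.

\emph{Case $t\ge0.27$.} Since $\frac{\pi-3}2<0.071$, Lemma~\ref{lem:kink} and \eqref{eq:small} give $D^\circ/v^2\le0.072$ for small $\alpha$. By \eqref{eq:upper},
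\[
\Theta(\kappa)-\frac DI\ge\Theta(\kappa)-\frac{3+\log(\kappa(1+t))}{6(1+t)}-0.072\,\kappa .
\]
The right side increases with $t$. At $t=0.27$ we have $\frac t4(0.74+0.26\varsigma)\ge0.072$, so the right side is at least $\Omega(0.27,\kappa)/1.27>0.001$. Since $v\le2\pi$, this again contradicts \eqref{eq:lower} for small $\alpha$. Proposition~\ref{prop:key} is proved. \qed

\subsection{Proof of the main theorems}

Propositions~\ref{prop:pair} and \ref{prop:key} exclude a gap at the origin when $\alpha\le\alpha_0$. Theorem~\ref{thm:general} then follows from Proposition~\ref{prop:local}.

For Theorem~\ref{thm:main}, note that $v_0\ge K^2$ by the Gaussian tail bound. So \eqref{eq:bounds} gives $\aAT<\alpha_c\le\alpha_0$ for large $K$. Part 1 is a second moment computation, given in Appendix~\ref{app:second}. Part 2 follows from Proposition~\ref{prop:exist} and Theorem~\ref{thm:general}.

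For part 3, let $k$ be finite and $\aAT<\alpha\le\alpha_c$. Since $\alpha_c\le\alpha_k^{\rm RSB}$, the value $\phi_k(\alpha)$ is attained by a finitely supported measure. By part 2 this measure is not a minimizer over $\cM$, so $\phi_k(\alpha)>\phi_\infty(\alpha)$. In particular $\phi_k(\alpha_c)>0=\phi_k(\alpha_k^{\rm RSB})$, and therefore $\alpha_k^{\rm RSB}>\alpha_c$. \qed

\section{Conclusion}

For all sufficiently large $K$, the $u$-function binary perceptron passes directly from the annealed phase to a full-RSB phase, and stays there until its solutions disappear. Its capacity is given by a Parisi formula and by no finite truncation of that formula, as conjectured in \cite{APZ}.

For $K^*<K<K_0$, Proposition~\ref{prop:local} reduces the conjecture to excluding a gap at the origin, and Proposition~\ref{prop:pair} turns such a gap into a pair of measures on the line. Only Proposition~\ref{prop:key} uses that $\alpha$ is small. To go further one would need sharper versions of Lemmas~\ref{lem:fisher} and \ref{lem:kink}, applied to both profiles. We also leave open whether the whole support of a minimizer is an interval.

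\section{Appendices}

\subsection{Properties of the Parisi equation}\label{app:pde}

\paragraph{Regularity and first variation.}
Consider \eqref{eq:pde} on $[0,T]$, with a terminal condition whose derivatives of positive order are bounded. This covers soft potentials, the hard potential with $T<1$, and $\log\cosh$. For a step function $\zeta$ the Cole--Hopf transformation gives the solution, which is monotone and $1$-Lipschitz in the terminal condition for the supremum norm. With $\mathcal L=\partial_q+\frac12\partial_x^2+\zeta\Phi_1\partial_x$ we have
\[
\mathcal L\Phi=\tfrac12\zeta\Phi_1^2,\qquad\mathcal L\Phi_1=0,\qquad\mathcal L\Phi_2=-\zeta\Phi_2^2,\qquad\mathcal L\Phi_3=-3\zeta\Phi_2\Phi_3 .
\]
These identities bound $\Phi_1$ and give \eqref{eq:ito}. In Duhamel's formula for $\Phi_j$, place one derivative on the heat kernel. Induction on $j$ and Gronwall's lemma with kernel $t^{-1/2}$ then bound $\Phi_j$ uniformly in $\zeta$.

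The difference $E=\tilde\Phi-\Phi$ of two solutions satisfies
\[
\mathcal LE=-\tfrac12\zeta(\partial_xE)^2-\tfrac12(\tilde\zeta-\zeta)\tilde\Phi_1^2 .
\]
The same argument gives $\|\partial_x^jE\|_\infty\le C_j\|\tilde\zeta-\zeta\|_1$. Driving both diffusions by one Brownian motion gives the same bound for $\tilde a-a$. These estimates extend everything to general $\zeta$. It\^o's formula yields $E(0,0)=\frac12\int(\tilde\zeta-\zeta)a+O(\|\tilde\zeta-\zeta\|_1^2)$, which is \eqref{eq:var}.

\paragraph{Proof of Lemma~\ref{lem:shape}.}
Write $\Phi(q,x)=F(q,s)$ with $s=x^2$, and $F_j=\partial_s^jF$. The equation becomes $\partial_qF+2sF_2+F_1+2\zeta sF_1^2=0$. Put
\[
\mathcal L_j=\partial_q+2s\partial_s^2+(2j+1)\partial_s+4\zeta sF_1\partial_s .
\]
Differentiating three times in $s$ gives
\[
(\mathcal L_1+2\zeta F_1)F_1=0,\qquad(\mathcal L_2+8\zeta F_1+4\zeta sF_2)F_2=0,\qquad(\mathcal L_3+12\zeta F_1+12\zeta sF_2)F_3=-12\zeta F_2^2 .
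\]
On radial functions in $\mathbb R^{2j+1}$, the operator $\mathcal L_j$ is $\partial_q$ plus the generator of a Brownian motion with the bounded radial drift $\zeta\Phi_1$. The $F_j$ are smooth bounded radial functions, and $4sF_2=\Phi_2-2F_1$ is bounded. The Feynman--Kac formula therefore carries the signs $F_1\ge0$, $F_2\le0$, $F_3\ge0$ backward in time. The first two become strict if $F_1$ and $F_2$ are not identically zero at the terminal time. Note that $\Phi_2(q,0)=2F_1(q,0)$ and $\Phi_4(q,0)=12F_2(q,0)$.

This covers soft potentials. For the hard potential, $\Phi(T,\cdot)$ with $T$ close to $1$ is the limit of the corresponding functions for $f_\beta$, so it lies in $\cC$. It is bounded and nonconstant, so $F_1$ and $F_2$ are not identically zero. For $\Psi$ we use $\log\cosh x=\sum_{n\ge0}\log\big(1+x^2/(\pi^2(n+\frac12)^2)\big)$.

Finally, $\Psi_2$ solves a homogeneous linear equation with bounded coefficients and positive terminal value, so $\Psi_2>0$. Similarly,
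\[
\mathcal L(\Phi_2+1/\Delta)=-\zeta\,(\Phi_2-1/\Delta)(\Phi_2+1/\Delta).
\]
For $q\ge\max\supp\mu$ the function $\Phi+x^2/(2(1-q))$ is the logarithm of a Laplace transform, hence convex. So $\Phi_2+1/\Delta\ge0$ at those times, and therefore at all earlier times. \qed

\subsection{From soft to hard constraints}\label{app:hard}

We prove \eqref{eq:hard} with an estimate for adding one constraint, of the kind introduced by Talagrand \cite{Tal}; see also \cite{NS}. Replace the soft constraints by hard ones, one at a time. At a given step, condition on all other patterns, and consider the partition function without the current constraint. If it is at most $e^{\delta N}$, the step does not change $\log_\delta$. Otherwise its Gibbs measure $\langle\cdot\rangle$ gives mass at most $e^{-\delta N}$ to each point. Let $z$ be the projection on the current pattern, and put $\omega=\langle\mathbf 1_{|z|\ge K}\rangle$ and $\omega_\beta=\langle e^{f_\beta(z)}\rangle$. The step changes $\log_\delta$ by at most $\min\{\log(\omega_\beta/\omega),N\log2\}$.

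Choose $\eta=\eta(\delta)>0$ so small that two independent samples from $\langle\cdot\rangle$ have overlap above $1-\eta$ with probability at most $e^{-\delta N/2}$. Draw $n\ge2$ samples. They all violate the constraint with probability at least $\frac14\bbP[\omega\le1/n]$. By Slepian's lemma, with $Z_i$ independent standard Gaussians,
\[
\tfrac14\,\bbP[\omega\le1/n]\le n^2e^{-\delta N/2}+\bbP\Big[\sqrt{1-\eta}\,Z_0+\sqrt\eta\max_{1\le i\le n}Z_i<K\Big]\le Cn^{-c}
\]
for $n\le e^{cN}$, where $c,C>0$ depend on $\delta$ and $K$. Hence $\Lambda=\min\{\log(1/\omega),N\log2\}$ has a second moment bounded uniformly in $N$.

Now $\E(\omega_\beta-\omega)=\E e^{f_\beta(Z)}-p=:\epsilon_\beta$, which tends to $0$. Splitting according to whether $\omega\ge\sqrt{\epsilon_\beta}$, we bound the expected change by
\[
\sqrt{\epsilon_\beta}+\big(\E\Lambda^2\ \bbP[\omega<\sqrt{\epsilon_\beta}]\big)^{1/2}.
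\]
This tends to $0$ when $N\to\infty$ and then $\beta\to\infty$. Summing over the $M$ steps gives \eqref{eq:hard}.

\subsection{Second moment below the de Almeida--Thouless density}\label{app:second}

Let $\Xi(\rho)$ be $p^{-2}$ times the probability that two standard Gaussians with correlation $\rho$ both exceed $K$ in absolute value. We claim that for large $K$,
\begin{equation}\label{eq:second}
\log\Xi(\rho)\le v_0^2\rho^2/2,\qquad|\rho|\le1 .
\end{equation}
For $|\rho|\ge2/K$ this follows from $\Xi\le1/p\le e^{K^2}$ and $v_0\ge K^2$. For $|\rho|\le2/K$ we use Mehler's formula. With $\mathrm{He}_n$ the monic Hermite polynomials,
\[
\Xi(\rho)=1+\sum_{j\ge2\text{ even}}c_j\rho^j,\qquad c_j=\frac{v_0^2\,\mathrm{He}_{j-1}(K)^2}{K^2\,j!},\qquad\sum_jc_j\le\frac1p .
\]
The zeros of $\mathrm{He}_n$ are symmetric and lie in $(-2\sqrt n,2\sqrt n)$. So $0\le\mathrm{He}_n(K)\le K^n$ for $n\le K^2/4$, and $c_j\le v_0^j/j!$ for $j\le K^2/4$. The remaining terms sum to at most $|\rho|^{K^2/4}/p\le\rho^4$ for large $K$. Hence
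\[
\Xi(\rho)\le\cosh(v_0\rho)+(v_0\rho)^4/12\le e^{v_0^2\rho^2/2},
\]
which proves \eqref{eq:second}.

Two uniform sign vectors have overlap $\rho$ with probability at most $e^{-N\rho^2/2}$. For $\alpha\le\aAT$, \eqref{eq:second} therefore gives $\E\cZ^2\le(N+1)(\E\cZ)^2$. By the Paley--Zygmund inequality, $\cZ_{f_\beta}\ge\cZ\ge\frac12\E\cZ$ with probability at least $1/(4N+4)$. By the bounded differences inequality, deviations of $\log\cZ_{f_\beta}$ of order $N$ have exponentially small probability. So (F1) gives $\phi_{\infty,\beta}(\alpha)\ge\log2+\alpha\log p=\cP_\alpha(\delta_0)$. Letting $\beta\to\infty$ in \eqref{eq:soft} proves part 1 of Theorem~\ref{thm:main}.

\end{document}
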